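\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\A}{{\bf A}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\g}{{\bf g}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ol}{\overline}

\begin{document}

\title{How Basis Pursuit Fails Below the Weak Threshold:\\ Approximate Support Recovery and the Error Exponent of Two-Step Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Below the weak threshold, $\ell_1$ minimization recovers a sparse signal from $m$ Gaussian measurements except on an exponentially rare event. We ask what it returns on that event. For every signal, we determine the asymptotic conditional law of the size of the error and of the signs of the output on the true support. Failures are near misses: out of linearly many nonzero entries, only a bounded number are lost on average. This number is geometric for a broad class of amplitude distributions, and its mean is largest for $\pm1$ signals. We then prove that the two-step reweighted algorithm of Khajehnejad, Xu, Avestimehr and Hassibi repairs all but an exponentially small fraction of these failures, for every signal, every weight larger than one and every linear sparsity below the threshold. For sublinear sparsity we find the gain in the error exponent exactly. It vanishes for $\pm1$ signals. For a typical signal with Gaussian amplitudes, a second step with weight 10 multiplies the failure probability by a factor between $0.80^m$ and $0.91^m$.
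\end{abstract}

\section{Introduction}

In compressed sensing, a vector $\x\in\mathbb{R}^n$ with $k$ nonzero entries is to be reconstructed from $\A\x$, where $\A$ has $m<n$ rows. The standard decoder is $\ell_1$ minimization, or basis pursuit:
\begin{equation}\label{eq:bp}
\hat\x=\arg\min_{\A\z=\A\x}\|\z\|_1 .
\end{equation}
If $\A$ is i.i.d.\ Gaussian and $m/n\to\delta$, the failure probability of (\ref{eq:bp}) for a fixed signal is exponentially small as long as $k/n$ stays below the weak threshold $\mu_W(\delta)$ \cite{D,DT}.

Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} showed that slightly \emph{above} this threshold the $k$ largest entries of $\hat\x$ still locate most of the support of $\x$. They used this to raise the threshold with a second, weighted linear program. Their bounds depend on the order $r$ to which the density of the nonzero entries vanishes at the origin, and they give nothing for $\pm1$ signals.

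A system is normally operated \emph{below} the threshold, where the relevant quantity is the probability of failure. Whether a second step is of any use there depends on a question that does not seem to have been asked: \emph{given that $\ell_1$ minimization fails below its threshold, how much of the support does it find?}

\medskip
\noindent\textbf{Our Contributions.} We answer this question for arbitrary amplitudes, with a conditional limit theorem in total variation (Theorem \ref{thm:law}). The answer involves an explicit parameter $\rho>1$, which tends to 1 at the threshold. For every signal, the expected number of nonzero entries that a failure sets to zero is at most $\rho/(\rho-1)+o(1)$, and $\pm1$ signals attain this bound (Theorem \ref{thm:lost}). Given failure, the two signal classes discussed in \cite{KXAH} behave as follows (Theorem \ref{thm:iid}).
\begin{center}
\begin{tabular}{l|c|c}
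 & density of order $r$ at 0 & $\pm1$ entries\\ \hline
error per coordinate & order $n^{-1/(r+1)}$ & order $(\log n)^{-1/2}$\\
nonzero entries set to zero & geometric, mean increasing in $r$ & geometric, ratio $1/\rho$\\
nonzero entries outside the top $k$ & order $(\log n)^{(r+1)/2}$ & $n^{3/4+o(1)}$
\end{tabular}
\end{center}
Next we prove that the two-step algorithm has a strictly larger error exponent than $\ell_1$ minimization at every linear sparsity below the threshold, uniformly over signals (Theorem \ref{thm:exp}). For $k=o(n)$ we determine the gain in the exponent (Theorem \ref{thm:sparse}). There it is governed by how flat the amplitudes are. Thus, in terms of error exponents, the expectation that reweighting does not help $\pm1$ signals \cite{CWB,KXAH} is correct at sublinear sparsity and false at linear sparsity.

The \emph{probability} that (\ref{eq:bp}) fails is well understood. Stojnic computed it in finite dimensions and found its exponent \cite{St1,St2}, and Goldstein, Nourdin and Peccati \cite{GNP} found its Gaussian profile at the threshold. The \emph{typical} output of $\ell_1$ methods is described by state evolution \cite{BM}, which also gives the fraction of the support that is found \cite{SBC}. Closest to the first row of our table is the work of Ramezanali, Mitra and Sengupta \cite{RMS}. By the cavity method, they derived the exponent $1/(r+1)$, and a logarithmic law for gapped amplitudes, for the growth of the typical error above the threshold. Below the threshold the typical output is $\x$ itself, so these results do not describe a failure. We know of no earlier result on the conditional law of $\hat\x$, or on the error exponent of a reweighted algorithm.

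Several of our tools are borrowed. Optimality conditions are used as a change of variables, for a fixed design, in \cite{Zhou,Tian}. The matrix in Appendix \ref{app:density} has a classical matrix $t$ distribution \cite{Dickey}. The exponential form of Gordon's inequality in Lemma \ref{lem:gordon} follows Stojnic \cite{St2}. The parameters $\alpha$ and $\beta$ below are, up to normalization, the saddle points of the external and internal angles in \cite{D}.

Sections \ref{sec:def} and \ref{sec:model} fix the notation and the model, and Section \ref{sec:main} states the main results. The first step of the algorithm is analyzed in Section \ref{sec:first} and the second in Section \ref{sec:second}. Section \ref{sec:iid} treats particular amplitude distributions and Section \ref{sec:sparse} treats sublinear sparsity. Three proofs are deferred to the appendices.

\section{Basic Definitions}\label{sec:def}

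For an index set $S$, $\ol S$ is its complement and $\x_S$ is the restriction of $\x$ to $S$, padded with zeros when convenient. A $k$-support of a vector is a set of indices of $k$ entries of largest magnitude. We write $\phi$ for the standard normal density, $Q(a)=\int_a^\infty\phi$ and $G(a)=1-2Q(a)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of the model, but never on $n$ or $\x$.

\section{Signal Model and Problem Description}\label{sec:model}

The $m\times n$ matrix $\A$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $d=n-m$. The signal $\x$ is fixed and has support $K$ of size $k<m$. Changing the signs of columns, we may assume that $x_i>0$ on $K$. The solution of (\ref{eq:bp}) is almost surely unique (Lemma \ref{lem:density}). Let
\[
\w=\hat\x-\x,\qquad \F=\{\w\ne0\}.
\]
The probability of $\F$ depends only on $k,m,n$. For $i\in K$ let $\sigma_i\in\{+,0,-\}$ be the sign of $\hat x_i$. We call the entry \emph{lost} if $\sigma_i=0$ and \emph{flipped} if $\sigma_i=-$. The number of lost entries is $N$.

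Except in Section \ref{sec:sparse} and Appendix \ref{app:sparse}, we assume that
\[
m/n\to\delta\in(0,1),\qquad k/n\to\mu\in(0,\mu_W(\delta)).
\]
Let $\alpha,\beta>0$ be the unique solutions of
\begin{equation}\label{eq:ab}
m\alpha G(\alpha)=2d\phi(\alpha),\qquad m\beta Q(\beta)=(m-k)\phi(\beta).
\end{equation}
Setting $\alpha=\beta$ gives the usual parametrization of the weak threshold \cite{DMM}, namely $\delta=2\phi(\alpha)/(\alpha G(\alpha)+2\phi(\alpha))$ and $\mu_W/\delta=1-\alpha Q(\alpha)/\phi(\alpha)$. Since $\beta$ decreases with $k$, the ratio
\[
\rho=\beta^2/\alpha^2
\]
converges to a limit larger than 1. We also put
\[
Z=\sqrt\rho\,e^{(\beta^2-\alpha^2)/2},\qquad
B=\binom{n-k}{m-k}e^{m(\beta^2-\alpha^2)/2}\,(2Q(\beta))^{m-k}\,G(\alpha)^d .
\]
It follows from (\ref{eq:ab}) that
\begin{equation}\label{eq:balance}
\frac{2ZQ(\beta)}{G(\alpha)}=\frac{m-k}{d}.
\end{equation}

\section{The Two-Step Algorithm and Main Results}\label{sec:main}

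Fix a weight $\omega>1$. The algorithm of \cite{KXAH} is the following.
\begin{enumerate}
\item Solve (\ref{eq:bp}), and let $L$ be a $k$-support of $\hat\x$.
\item Minimize $\|\z\|_{L,\omega}=\|\z_L\|_1+\omega\|\z_{\ol L}\|_1$ subject to $\A\z=\A\x$.
\end{enumerate}
Let $\F_\omega$ be the event that $\x$ is not the unique solution in the second step. If the first step succeeds then $L=K$ and the second succeeds too, so $\F_\omega\subseteq\F$.

To describe a failure we introduce three weights, one for each sign. For $u\ge0$ let
\[
h_\pm(u)=Q(\beta\mp u),\qquad h_0(u)=\int_{-1}^1h(u,v)\,dv,\qquad
h(u,v)=\frac{\alpha}{Z}\,\phi(u)\,e^{\beta uv-\alpha^2v^2/2},
\]
and let $H=h_++h_0+h_-$. Since $h(u,\pm1)=\frac{\alpha^2}{\beta}\phi(u\mp\beta)$, we have
\[
h_+'+h_-'=\frac{\beta}{\alpha^2}\int_{-1}^1\partial_vh\,dv=\int_{-1}^1(\rho u-\beta v)h\,dv,
\qquad h_0'=\int_{-1}^1(\beta v-u)h\,dv .
\]
Adding these gives
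\begin{equation}\label{eq:H}
H'(u)=(\rho-1)\,u\,h_0(u).
\end{equation}
Thus $H$ increases to 1. As $h_0\ge c\phi$, we also have $1-H(u)\ge ce^{-u^2/2}$.

For a scale $\tau>0$ we always write $u_i=x_i/\tau$. Define a measure on $(0,\infty)\times\{+,0,-\}^K$ by
\begin{equation}\label{eq:M}
\M(d\tau,\sigma)=(\rho-1)\Big(\sum_{i:\,\sigma_i=0}u_i^2\Big)\prod_{i\in K}h_{\sigma_i}(u_i)\,\frac{d\tau}{\tau}.
\end{equation}
By (\ref{eq:H}), its $\tau$-marginal is $d\big({-\prod_{i\in K}H(x_i/\tau)}\big)$. Its total mass is therefore $1-H(0)^k\to1$.

The scale of the actual error is $\hat\tau=\|\w\|_2/\chi$, where $\chi$ is an independent chi variable with $m+1$ degrees of freedom. Using $\chi$ in place of $\sqrt m$ only serves to simplify the formulas.

\begin{thm}[Law of a failure]\label{thm:law}
Uniformly in $\x$, the conditional law of $(\hat\tau,\sigma)$ given $\F$ equals $(1+o(1))\M$, outside a set that has mass at most $e^{-c\log^2n}$ under both measures. Moreover,
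\begin{equation}\label{eq:size}
\sup_{\x}\,\sup_{t>0}\Big|\,\Prob\big(\|\hat\x-\x\|_2>t\sqrt m\;\big|\;\F\big)-\prod_{i\in K}H(x_i/t)\Big|\to0,
\end{equation}
and $\Prob(\F)/B$ converges to a positive constant depending only on $\delta$ and $\mu$.
\end{thm}

\begin{thm}[Number of lost entries]\label{thm:lost}
For each fixed $j\ge1$, uniformly in $\x$,
\[
\Big(\frac{h_0(0)}{1-H(0)}\Big)^j-o(1)\;\le\;\E\Big[\binom{N-1}{j}\;\Big|\;\F\Big]\;\le\;\frac1{(\rho-1)^j}+o(1).
\]
Neither bound can be improved. The expected number of flipped entries given $\F$ is at most $C$.
\end{thm}

For example, take $\delta=0.56$, as in the simulations of \cite{KXAH}, and $\mu=0.175$, which is three quarters of the threshold. Then $\alpha\approx0.80$, $\beta\approx1.11$ and $\rho\approx1.94$. For all large $n$ and all signals, a failure loses between $1.7$ and $2.1$ entries on average.

By the Cauchy--Schwarz inequality, Theorem \ref{thm:lost} also shows that $\Prob(N>j\mid\F)$ stays bounded away from zero for each $j$. So a search over all ways of adding $j$ indices to the support of $\hat\x$ reduces the failure probability by a constant factor only. One more linear program does much better.

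\begin{thm}[Error exponent of the two-step algorithm]\label{thm:exp}
For every $\omega>1$ there is $c=c(\delta,\mu,\omega)>0$ such that, for all large $n$ and every $k$-sparse $\x$,
\[
\Prob(\F_\omega)\le e^{-cn}\,\Prob(\F).
\]
\end{thm}

\section{The Law of a Failure, Step 1 of the Algorithm}\label{sec:first}

The proof of Theorem \ref{thm:law} has three parts. We first write down the joint density of the error and the dual certificate. We then show that large errors are rare even in comparison with $\F$. Finally, we evaluate the density at the scales that remain.

Let $\kappa_l=\Gamma(\frac{l+1}2)\pi^{-(l+1)/2}$. The symbol $\delta_0(\langle\bv,\w\rangle)$ below means that one coordinate of $\w_T$ is eliminated by the equation $\langle\bv,\w\rangle=0$. All these coordinates have coefficient $\pm1$, so the choice does not matter.

\begin{lem}\label{lem:density}
Almost surely $\hat\x$ is unique. On $\F$, its support $T$ has size $m$ and does not contain $K$, and the row space of $\A$ contains exactly one subgradient $\bv$ of $\|\cdot\|_1$ at $\hat\x$. For each such $T$ and each $\bs\in\{\pm1\}^T$, the law of $(\w,\bv)$ on the set
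\[
\w_{\ol T}=-\x_{\ol T},\qquad \bv_T=\mathrm{sign}(\x_T+\w_T)=\bs,\qquad\|\bv_{\ol T}\|_\infty<1
\]
is
\begin{equation}\label{eq:density}
\pi\kappa_m\kappa_d\,\frac{m\|\x_{\ol T}\|_2^2+\langle\bv_{\ol T},\x_{\ol T}\rangle^2}{\|\w\|_2^{m+1}\,\|\bv\|_2^{d+1}}\;\delta_0(\langle\bv,\w\rangle)\,d\w_T\,d\bv_{\ol T}.
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:density}. We apply the identity
\begin{equation}\label{eq:mix}
\kappa_l\,t^{-l-1}=2(2\pi)^{-(l+1)/2}\int_0^\infty a^le^{-a^2t^2/2}\,da
\end{equation}
to both norms in (\ref{eq:density}). For $t=\|\w\|_2$ and $l=m$, the integrand is proportional to the conditional density of $1/\hat\tau$. Hence the joint law of $\hat\tau$, $\bxi=\w/\hat\tau$ and $\bv$ on $\F$ is
\begin{equation}\label{eq:gauss}
2J\,(2\pi)^{-n/2}e^{-\|\bxi\|_2^2/2}\Big(\int_0^\infty a^de^{-a^2\|\bv\|_2^2/2}da\Big)\delta_0(\langle\bv,\bxi\rangle)\,d\bxi_T\,d\bv_{\ol T}\,\frac{d\tau}\tau,
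\end{equation}
where $J=m\|\bu_{\ol T}\|_2^2+\langle\bv_{\ol T},\bu_{\ol T}\rangle^2$.

The next lemma, proved in Appendix \ref{app:gordon}, holds for arbitrary $\alpha>0$ and $\rho>1$.

\begin{lem}\label{lem:gordon}
Let $F:\mathbb R^n\to\mathbb R$ be continuous, $\theta=1-1/\rho$ and $\g\sim\mathcal N(0,I_n)$. The probability that $\ker\A$ contains a vector $\z$ with $\|\z\|_2^2=\rho m$ and $F(\z)\le0$ is at most
\[
2\rho^{-m/2}\;\E\exp\Big(\theta\sup_{\z\in\mathbb R^n}\big[\langle\g,\z\rangle-\tfrac12\|\z\|_2^2-\alpha F(\z)\big]\Big).
\]
\end{lem}

If $F(\z)=\sum_iF_i(z_i)$, the expectation has one factor for each coordinate. The substitution $g-\alpha=\sqrt\rho\,y$ gives
\begin{equation}\label{eq:tilt}
e^{\theta(g-\alpha)^2/2}\phi(g)\,dg=Z\,\phi(y+\beta)\,dy .
\end{equation}
So the factor is $Z$ when $F_i(t)=t$, and it is $Z_0=G(\alpha)+2ZQ(\beta)\ge1$ when $F_i(t)=|t|$. By (\ref{eq:balance}), the largest term in the binomial expansion of $Z_0^{n-k}$ is the one containing $G(\alpha)^d$. Therefore
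\begin{equation}\label{eq:base}
\rho^{-m/2}Z^kZ_0^{n-k}\le nB.
\end{equation}

\begin{lem}\label{lem:tail}
Let $\lambda(\tau)=\sum_{i\in K}e^{-u_i^2/2}$. For all large $n$ and all $\x$ and $\tau>0$,
\[
\Prob(\|\w\|_2\ge\tau\sqrt m)\le2nB\,e^{-c\lambda(\tau)}.
\]
\end{lem}

\begin{proof}
On this event, the segment from $\x$ to $\hat\x$ contains a point at distance $\tau\sqrt m$ from $\x$, and its $\ell_1$ norm is at most $\|\x\|_1$. So Lemma \ref{lem:gordon} applies with $F(\z)=\|\sqrt\rho\,\bu+\z\|_1-\|\sqrt\rho\,\bu\|_1$. Each $i\notin K$ contributes $Z_0$. For $i\in K$ we have $F_i(t)=t+2(\sqrt\rho\,u_i+t)_-$, where $a_-=\max(-a,0)$. The supremum over this coordinate is
\[
\tfrac12(g-\alpha)^2-\inf_t\big[\tfrac12(t-g+\alpha)^2+2\alpha(\sqrt\rho\,u_i+t)_-\big].
\]
The infimum is nonnegative, and it is at least $c$ when $y\le-u_i-\beta/2$. Under the density $\phi(y+\beta)$ this has probability $Q(u_i-\beta/2)\ge ce^{-u_i^2/2}$. By (\ref{eq:tilt}) the factor is at most $Z(1-ce^{-u_i^2/2})$. Now use (\ref{eq:base}).
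\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
\emph{An exact expression.} Fix $(\tau,\sigma)$. Let $K_0=\{i:\sigma_i=0\}$ and $j=|K_0|$, so that $T\setminus K$ has $l=m-k+j$ elements. Multiply (\ref{eq:gauss}) by $e^{-\beta\langle\bv,\bxi\rangle}$, which equals 1. For fixed $a$, apart from $2J\delta_0$, the result is the product of the factors
\[
\begin{array}{ll}
e^{(\beta^2-a^2)/2}\,\phi(\xi_i+\beta v_i)&\text{for }i\in T,\\[2pt]
Z\,h(u_i,v_i)\,\frac a\alpha\,e^{(\alpha^2-a^2)v_i^2/2}&\text{for }i\in K_0,\\[2pt]
a\,\phi(av_i)&\text{for }i\notin T\cup K.
\end{array}
\]
Let $\Prob_0$ be the law under which the coordinates in $K\cup T$ are independent and distributed as follows.
\begin{itemize}
\item If $\sigma_i=+$, then $v_i=1$ and $\xi_i$ has density $\phi(\xi+\beta)/h_+(u_i)$ on $\xi>-u_i$.
\item If $\sigma_i=-$, then $v_i=-1$ and $\xi_i$ has density $\phi(\xi-\beta)/h_-(u_i)$ on $\xi<-u_i$.
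\item If $\sigma_i=0$, then $\xi_i=-u_i$ and $v_i$ has density $h(u_i,v)/h_0(u_i)$ on $(-1,1)$.
\item If $i\in T\setminus K$, then $v_i\xi_i=|\xi_i|$ has density $\phi(\xi+\beta)/Q(\beta)$ on $\xi>0$.
\end{itemize}
Let $p_l$ be the density of a sum of $l$ variables of the last kind, and let $Y=-\sum_{i\in K}v_i\xi_i$. We sum over the $\binom{n-k}l$ choices of $T$, integrate, and use (\ref{eq:balance}). The density of $(\hat\tau,\sigma)$ on $\F$ with respect to $d\tau/\tau$ is then
\begin{equation}\label{eq:exact}
2B\,b_j\;\E_0\big[J\,R\,p_l(Y)\big]\prod_{i\in K}h_{\sigma_i}(u_i).
\end{equation}
Here $b_j=\prod_{i=1}^j\frac{(d-i+1)(m-k)}{d(m-k+i)}\in[0,1]$ and, with $\psi(a)=d\log G(a)-ma^2/2$,
\[
R=\int_0^\infty e^{\psi(a)-\psi(\alpha)}\prod_{i\in K_0}\frac{aG(\alpha)}{\alpha G(a)}\,e^{(\alpha^2-a^2)v_i^2/2}\,da .
\]

\emph{Bounds for all $(\tau,\sigma)$.} By the Cauchy--Schwarz inequality, $J/\sum_{K_0}u_i^2$ lies in $[m,m+j]$. We have $\psi'(\alpha)=0$ by (\ref{eq:ab}), and $\psi''\le-m$ because $G$ is concave. The function $\log(a/G(a))$ is Lipschitz on $(0,\infty)$, so each factor of the product in $R$ is at most $e^{C|a-\alpha|}$. It is at least $e^{-C|a-\alpha|}$ when $|a-\alpha|\le1$. In particular, $R\le Cn^{-1/2}e^{Cj}$.

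We use the local limit theorem for densities \cite[Ch.~VII]{Petrov}: for i.i.d.\ variables with bounded density and bounded third moment, the density of the standardized sum converges uniformly to $\phi$, at a rate depending only on these bounds. It gives $p_l\le Cn^{-1/2}$. Hence (\ref{eq:exact}) is at most
\begin{equation}\label{eq:crude}
CB\,e^{Cj}\Big(\sum_{i\in K_0}u_i^2\Big)\prod_{i\in K}h_{\sigma_i}(u_i).
\end{equation}

\emph{The main contribution.} Let $S=\sum_{i:\,\sigma_i\ne+}(1+u_i)$ and
\[
\mathcal G=\{(\tau,\sigma):\ \lambda(\tau)\le\log^2n,\ \ S\le n^{1/4}\}.
\]
Splitting the sum at $u_i=2\sqrt{\log n}$ shows that, for every fixed $C$,
\begin{equation}\label{eq:subpoly}
\sum_{i\in K}e^{-u_i^2/2+Cu_i}\le n^{o(1)}\qquad\text{whenever }\lambda(\tau)\le\log^2n.
\end{equation}
On $\mathcal G$ we have $j\le n^{1/4}$. Thus $b_j\to1$ and $J\sim m\sum_{K_0}u_i^2$, and Laplace's method gives $R\sim(2\pi/|\psi''(\alpha)|)^{1/2}$, all uniformly.

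Couple the variables $-v_i\xi_i$, $i\in K$, with independent $\mathcal N(\beta,1)$ variables. If $\sigma_i=+$, the monotone coupling has expected distance $\phi(u_i-\beta)/h_+(u_i)\le Ce^{-u_i^2/2+\beta u_i}$. Otherwise any coupling has expected distance at most $C(1+u_i)$. By (\ref{eq:subpoly}), $Y$ is within $O(n^{1/4})$ in $L^1$ of an $\mathcal N(k\beta,k)$ variable. By (\ref{eq:ab}), each summand defining $p_l$ has mean $k\beta/(m-k)$, so $p_l$ has mean $k\beta+O(j)$. If $s^2$ is the variance of a summand, the local limit theorem gives
\[
\E_0\,p_l(Y)\sim\big(2\pi(k+(m-k)s^2)\big)^{-1/2}.
\]
Consequently the measure (\ref{eq:exact}) equals $(1+o(1))C_*B\,\M$ on $\mathcal G$, where
\[
C_*=\lim\frac{2m}{(\rho-1)\sqrt{|\psi''(\alpha)|\,(k+(m-k)s^2)}}\in(0,\infty).
\]

\emph{The complement of $\mathcal G$.} First let $\lambda(\tau)\le\log^2n$ and $S>n^{1/4}$. Multiply (\ref{eq:crude}) by $e^{S-n^{1/4}}\ge1$, use $j\le S$, and sum over all $\sigma$. Since $h_+\le1$ and $h_0+h_-\le Ce^{-u^2/2+\beta u}$, the sum is, by (\ref{eq:subpoly}), at most
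\[
B\exp\big({-n^{1/4}}+n^{o(1)}\big)\sum_{i\in K}u_i^2h_0(u_i)e^{Cu_i}.
\]
Each term of the last sum has integral at most $C$ against $d\tau/\tau$. So this part has probability at most $Be^{-cn^{1/4}}$. The same computation bounds its $\M$-mass by $e^{-cn^{1/4}}$.

Next, $\lambda$ is continuous and increasing. Define $\tau_1$ by $\lambda(\tau_1)=\log^2n$. Then
\[
\M(\tau>\tau_1)\le\prod_{i\in K}H(x_i/\tau_1)\le e^{-c\log^2n}.
\]
For $\tau_2=(1-n^{-1/3})\tau_1$, the splitting used for (\ref{eq:subpoly}) gives $\lambda(\tau_2)\ge\frac12\log^2n$. By Lemma \ref{lem:tail} and the independence of $\chi$,
\begin{align*}
\Prob(\hat\tau>\tau_1)&\le\Prob(\|\w\|_2\ge\tau_2\sqrt m)+\Prob(\F)\,\Prob\big(\chi<(1-n^{-1/3})\sqrt m\big)\\
&\le Be^{-c\log^2n}+\Prob(\F)e^{-cn^{1/3}}.
\end{align*}
Adding the three contributions gives $\Prob(\F)\sim C_*B$, and the assertion about the conditional law follows.

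Finally, by (\ref{eq:subpoly}) the $\M$-density of $\log\tau$ is at most $n^{o(1)}$ for $\tau\le\tau_1$, while $\log(\chi/\sqrt m)$ is of order $n^{-1/2}$. Replacing $\hat\tau$ by $\|\w\|_2/\sqrt m$ therefore changes the distribution function by $o(1)$. This proves (\ref{eq:size}).
\end{proof}

The proof also gives information about individual coordinates, which we use in Section \ref{sec:iid}.

\begin{lem}\label{lem:half}
Condition on $(\hat\tau,\sigma)\in\mathcal G$ and on $T$, and split $T\setminus K$ into two halves. The joint law of $\bxi_K$ and of the $|\xi_i|$ in either half has density at most $C$ with respect to $\Prob_0$.
\end{lem}

\begin{proof}
Integrating out the other half, of size $l'\ge cn$, leaves the density $JR\,p_{l'}(\cdot)/\E_0[JR\,p_l(Y)]$. On $\mathcal G$ the product $JR$ is constant up to a factor $1+o(1)$. Moreover $p_{l'}\le Cn^{-1/2}$ and $\E_0p_l(Y)\ge cn^{-1/2}$.
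\end{proof}

\subsection{The Number of Lost Entries}

\begin{lem}\label{lem:gamma}
The function $\gamma(u)=(\rho-1)h_0(u)/(1-H(u))$ increases strictly to 1 on $[0,\infty)$.
\end{lem}

\begin{proof}
By (\ref{eq:H}), $\gamma(u)$ is the average of $-h_0'(t)/(th_0(t))$ over $t>u$ with weight $th_0(t)$. It suffices to show that this ratio increases strictly to 1. From $h_0'=H'-h_+'-h_-'$ we get
\[
-\frac{h_0'(t)}{th_0(t)}=1-\rho+\rho\,\frac{e^{-\alpha^2/2}\int_0^1\cosh(\beta tv)\,dv}{\int_0^1e^{-\alpha^2v^2/2}\cosh(\beta tv)\,dv}.
\]
As $t$ grows, the density proportional to $\cosh(\beta tv)$ on $[0,1]$ increases strictly in the likelihood ratio order and concentrates at $v=1$. So the last fraction increases strictly to 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lost}]
Since $N\le n$, Theorem \ref{thm:law} allows us to compute under $\M$. We have
\[
\binom{N-1}j\sum_{i\in K_0}u_i^2=\sum_{I\subseteq K_0,\,|I|=j}\ \sum_{i\in K_0\setminus I}u_i^2.
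\]
Summing over $\sigma$ and using (\ref{eq:H}),
\begin{equation}\label{eq:moment}
\int\binom{N-1}jd\M=\sum_{I\subseteq K,\,|I|=j}\int_{\tau>0}\prod_{i\in I}h_0(u_i)\;d\Big({-\prod_{i\in K\setminus I}H(u_i)}\Big).
\end{equation}
Let $\tau_i\in(0,\infty]$, $i\in K$, be independent with $\Prob(\tau_i>\tau)=H(x_i/\tau)$. If $h_0$ is replaced by $1-H$, the term of $I$ in (\ref{eq:moment}) becomes $\Prob(\max_I\tau_i<\min_{K\setminus I}\tau_i<\infty)$. These terms add up to the probability that more than $j$ of the $\tau_i$ are finite. This tends to 1, since each $\tau_i$ is finite with probability $1-H(0)$. Both bounds now follow from $\gamma(0)\le\gamma\le1$.

The expected number of flipped entries is the right side of (\ref{eq:moment}) with $j=1$ and $h_-$ in place of $h_0$. It is bounded because $h_-\le C(1-H)$.

The geometric law on $\{1,2,\dots\}$ with mean $1+b$ has $\E\binom{N-1}j=b^j$. All moments of $N$ are bounded, so they converge in Theorem \ref{thm:iid} below. Part (b) of that theorem attains the upper bound, and part (a) approaches the lower bound as $p\to0$.
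\end{proof}

\section{Repairing a Failure, Step 2 of the Algorithm}\label{sec:second}

We compare $L$ with $K$ through the following counts.

\begin{lem}\label{lem:count}
For $t>0$ let $N_1(t)=|\{i\in K:|\hat x_i|\le t\}|$ and $N_2(t)=|\{i\notin K:|\hat x_i|>t\}|$. Then $|K\setminus L|$ lies between $N_1(t)$ and $N_2(t)$.
\end{lem}

\begin{proof}
The set $\{i:|\hat x_i|>t\}$ either contains $L$ or is contained in $L$. In the first case $N_1\le|K\setminus L|=|L\setminus K|\le N_2$. In the second case both inequalities are reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Fix a small $\epsilon>0$. Let $t$ be the $\lceil\epsilon n\rceil$-th smallest nonzero entry of $\x$, and let $\tau=t\sqrt\epsilon/2$. Then $\lambda(\tau)\ge\epsilon e^{-2/\epsilon}n$. If $\|\w\|_2<\tau\sqrt m$, at most $\epsilon n$ coordinates satisfy $|w_i|\ge t/2$. In that case $N_1(t/2)$ and $N_2(t/2)$ are at most $2\epsilon n$. By Lemmas \ref{lem:tail} and \ref{lem:count},
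\begin{equation}\label{eq:gross}
\Prob(|K\setminus L|>2\epsilon n)\le2nB\exp(-c\epsilon e^{-2/\epsilon}n).
\end{equation}

Now fix a deterministic set $L$ of size $k$ with $|K\setminus L|\le2\epsilon n$. Let $F(\z)$ be the directional derivative of $\omega^{-1}\|\cdot\|_{L,\omega}$ at $\x$ in the direction $\z$. If the weighted program fails for this $L$, then $F\le0$ on some ray in $\ker\A$, and Lemma \ref{lem:gordon} applies. The factors are as follows.
\begin{itemize}
\item On $K\cap L$ we have $F_i(z)=z/\omega$, and the factor is $Z_\omega=\sqrt\rho\,e^{(\beta^2-\alpha^2)/(2\omega^2)}$.
\item On $L\setminus K$ we have $F_i\ge0$, and the factor is at most $\sqrt\rho\le\sqrt\rho\,Z_0$.
\item On $K\setminus L$ the factor is $Z$, and outside $K\cup L$ it is $Z_0$.
\end{itemize}
There are at most $(e/2\epsilon)^{4\epsilon n}$ such sets $L$. By (\ref{eq:base}), the probability that the weighted program fails for at least one of them is at most
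\[
2nB\,(e/2\epsilon)^{4\epsilon n}\,\rho^{\epsilon n}\,(Z_\omega/Z)^{k-2\epsilon n}.
\]
The ratio $Z_\omega/Z$ has a limit smaller than 1, so this is at most $Be^{-cn}$ when $\epsilon$ is small enough. Add (\ref{eq:gross}) and recall that $\Prob(\F)\ge cB$.
\end{proof}

\section{Dependence on the Distribution}\label{sec:iid}

In this section the nonzero entries are i.i.d.\ copies of a variable $X$, independent of $\A$. Conditioning on $\F$ does not change their law. If the density of $|X|$ vanishes to order $r$ at the origin, as in \cite{KXAH}, part (a) below applies with $p=r+1$. In limiting expressions, $\alpha,\beta,\rho$ stand for their limits. Put
\[
\Lambda_p=p\int_0^\infty(1-H(u))u^{p-1}du,\qquad
\gamma_p=\frac p{\Lambda_p}\int_0^\infty\gamma(u)(1-H(u))u^{p-1}du .
\]
The weights $(1-H(u))u^{p-1}$ increase with $p$ in the likelihood ratio order. By Lemma \ref{lem:gamma}, $\gamma_p$ therefore increases strictly from $\gamma(0)$ to 1 as $p$ runs over $(0,\infty)$.

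\begin{thm}[Approximate support recovery given failure]\label{thm:iid}
Conditionally on $\F$, the following hold.

\noindent(a) Suppose that $\Prob(|X|\le t)\sim f_0t^p$ as $t\to0$, with $f_0,p>0$. Then $N$ converges in law to the geometric distribution on $\{1,2,\dots\}$ with mean $1+\gamma_p/(\rho-1)$. Both
\[
\Lambda_pf_0k\Big(\frac{\|\hat\x-\x\|_2}{\sqrt m}\Big)^p\qquad\text{and}\qquad\frac{\Lambda_p\,|K\setminus L|}{(2\log n)^{p/2}}
\]
converge in law to the standard exponential distribution.

\noindent(b) Suppose that $|X|=1$. Then $\Prob(N>j\mid\F)\to\rho^{-j}$ for each $j\ge0$, and in probability
\[
\|\hat\x-\x\|_2^2\cdot\frac{2\log n}m\to1,\qquad\frac{\log|K\setminus L|}{\log n}\to\frac34 .
\]
\end{thm}

\begin{proof}
(a) By Theorem \ref{thm:law} we may use $\M$, averaged over the amplitudes. Put $u=|X|/\tau$ and $s=f_0k\tau^p$. For $z\in[0,1]$, the $\tau$-marginal weighted by $z^N$ is
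\[
z(\rho-1)\,k\,\E[u^2h_0(u)]\,\Big(1-\E\big[1-H(u)+(1-z)h_0(u)\big]\Big)^{k-1}\frac{ds}{ps}.
\]
Let $q$ be any of $u^2h_0$, $1-H$ and $h_0$. Since $\Prob(|X|\le t)\le Ct^p$ for all $t$, dominated convergence gives, for fixed $s$,
\[
k\,\E q(u)=-k\int_0^\infty q'(t)\,\Prob(|X|\le\tau t)\,dt\to sp\int_0^\infty q(t)t^{p-1}dt.
\]
By (\ref{eq:H}), $(\rho-1)\int t^{p+1}h_0(t)\,dt=\Lambda_p$. The density above thus converges to
\[
z\Lambda_p\exp\Big({-s\Lambda_p}\Big[1+\frac{(1-z)\gamma_p}{\rho-1}\Big]\Big)ds.
\]
At $z=1$ the limit has mass 1, so the convergence holds in $L^1$ by Scheff\'e's lemma, and then for every $z\le1$ by domination. This proves that $\Lambda_ps$ is asymptotically exponential. Integrating over $s$ gives the generating function of the stated geometric law.

For $|K\setminus L|$, extend $\M$ by drawing $\bxi$ from $\Prob_0$ given $(\tau,\sigma)$. By Lemma \ref{lem:half}, an event that has vanishing probability in this model, and involves only $K$ and one half of $T\setminus K$, also has vanishing probability given $\F$. Expanding the sum in (\ref{eq:M}) shows that, given $\tau$, the model has one distinguished lost entry and $k-1$ i.i.d.\ entries on $K$. For these the law of $|X|$ is weighted by $H(u)/\E H(u)$, and $\Prob(|\xi|>y\mid u)\le Ce^{-y^2/4}$ uniformly in $u$.

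Keep $s$ in a compact subset of $(0,\infty)$ and let $y_\pm=(1\pm\epsilon)\sqrt{2\log n}$. Then $\E H(u)\to1$, and $k\,\E[H(u);u\le y]\sim sy^p$ for $y$ of order $\sqrt{\log n}$. Together with the tail bound on $\xi$ and $k\,\Prob(u\le y)\le Cy^p$, this gives $k\,\Prob(|u+\xi|\le y_\pm)\sim sy_\pm^p$. Hence $N_1(\tau y_\pm)\sim sy_\pm^p$ in probability. In each half of $T\setminus K$, the number of $|\xi_i|>y$ is binomial with mean $ne^{-(1+o(1))y^2/2}$. So with high probability $N_2(\tau y_+)=0$ and $N_2(\tau y_-)\ge n^\epsilon$. Lemma \ref{lem:count} gives $N_1(\tau y_-)\le|K\setminus L|\le N_1(\tau y_+)$, and we let $\epsilon\to0$.

(b) Now $u=1/\tau$, and the $\tau$-marginal of $\M$ is $d(-H(u)^k)$. So $s=k(1-H(u))$ is asymptotically standard exponential, and $u\sim\sqrt{2\log n}$. Given $\tau$, the variable $N-1$ is binomial with parameters $k-1$ and $h_0(u)/H(u)$. By Lemma \ref{lem:gamma} it is asymptotically Poisson with mean $s/(\rho-1)$. Averaging over $s$ gives the geometric law with ratio $1/\rho$. In the extended model, $N_1(1/2)-1$ and the two halves of $N_2(1/2)$ are binomial with means $ne^{-(1+o(1))u^2/8}=n^{3/4+o(1)}$. Lemmas \ref{lem:half} and \ref{lem:count} finish the proof.
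\end{proof}

Part (b) has a geometric interpretation. By (\ref{eq:ab}), $\log B$ is stationary in $\alpha$ and $\beta$, which change by $O(1/n)$ when $m$ increases by one. By (\ref{eq:balance}), one more measurement therefore multiplies $B$, and hence $\Prob(\F)$, by $\rho^{-1/2}+o(1)$. So for a $\pm1$ signal, \emph{losing more than $j$ entries is asymptotically as likely as failing with $2j$ more measurements}. Equivalently, in the Grassmann angle expansion of $\Prob(\F)$ used in \cite{D,KXAH}, the contribution of the faces of dimension $m+1+2j$ is asymptotic to the probability of losing exactly $j+1$ entries.

\section{The Exact Gain for Very Sparse Signals}\label{sec:sparse}

The constant in Theorem \ref{thm:exp} is not optimized. When $k=o(n)$ the gain can be found exactly. A failure is then caused by a single null vector, which consists of a sparse part $\z$ and many tiny entries of total $\ell_1$ mass $\nu$. The following definition runs both steps of the algorithm along such a vector.

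\begin{definition}\label{def:eff}
Let $|L|=k$, let $\z$ be supported in $K\cup L$, and let $\nu>0$. The triple $(L,\z,\nu)$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $L$ is a $k$-support of $\x+\z$, and $\x+\z$ vanishes somewhere on $K$ but nowhere on $L$;
\item[(ii)] $t=1$ minimizes $\|\x+t\z\|_1+\nu|t|$ over $t\in\mathbb R$;
\item[(iii)] $t=0$ does not minimize $\|\x+t\z\|_{L,\omega}+\omega\nu|t|$ over $t\in\mathbb R$.
\end{enumerate}
The \emph{effective sparsity} $k_\omega(\x)$ is the supremum of $\nu^2/\|\z\|_2^2$ over admissible triples.
\end{definition}

\begin{thm}[Exact gain in the exponent]\label{thm:sparse}
Let $m/n\to\delta\in(0,1)$ and $1\le k=o(n)$, and suppose that $\max_Kx_i/\min_Kx_i=e^{o(n)}$. Then for every $\omega>1$,
\[
\Big(\frac{\Prob(\F_\omega)}{\Prob(\F)}\Big)^{2/m}=\frac{k_\omega(\x)}k+o(1).
\]
\end{thm}

The proof is in Appendix \ref{app:sparse}. The effective sparsity is controlled by a simple measure of flatness.

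\begin{lem}\label{lem:flat}
Let $D(\x)=\max_{\emptyset\ne I\subseteq K}\|\x_I\|_1^2/\|\x_I\|_2^2$ and $\vartheta=1-\omega^{-2}$. If $n\ge2k$, then
\[
D(\x)\le k_\omega(\x)\le\frac{k+\vartheta D(\x)}{1+\vartheta}.
\]
\end{lem}

\begin{proof}
Given $I\subseteq K$, choose $I'\subseteq\ol K$ of the same size. For small $\epsilon>0$ the triple
\[
L=(K\setminus I)\cup I',\qquad\z=-\x_I+\epsilon{\bf 1}_{I'},\qquad\nu=\|\x_I\|_1-\epsilon|I|
\]
is admissible. Letting $\epsilon\to0$ gives the lower bound.

Conversely, take an admissible triple, and put $j=|K\cap L|$ and $\y=\x+\z$. Condition (iii) implies $\nu\le\|\z_{K\setminus L}\|_1+\omega^{-1}\|\z_{K\cap L}\|_1$, so $\nu^2/\|\z\|_2^2\le k-\vartheta j$. Condition (i) gives $\|\y_{L\setminus K}\|_1\ge\|\y_{K\setminus L}\|_1$. With (ii),
\[
\nu\le\|\x\|_1-\|\y\|_1\le\|\z_{K\cap L}\|_1+\sum_{i\in K\setminus L}(x_i-2|y_i|).
\]
Let $b=\|\z\|_2^2/\nu$. Then
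\[
\|\z\|_2^2=2b\nu-\|\z\|_2^2\le jb^2+\sum_{i\in K\setminus L}\big[2b(x_i-2|y_i|)-(x_i-|y_i|)^2\big].
\]
If $x_i\le2b$, the bracket is largest at $y_i=0$. If $x_i>2b$, it is at most $4b^2-2bx_i<0$. The sum is therefore at most $2b\|\x_I\|_1-\|\x_I\|_2^2\le b^2D(\x)$ for some $I\subseteq K$. This gives $\nu^2/\|\z\|_2^2\le j+D(\x)$. Eliminating $j$ between the two bounds completes the proof.
\end{proof}

Thus the gain in the exponent vanishes exactly when $D(\x)/k\to1$, as it does for $\pm1$ signals. The maximum defining $D(\x)$ is attained on a set of the form $\{i\in K:x_i\le t\}$. For a typical draw of $k\to\infty$ Gaussian amplitudes, held fixed, we therefore have
\[
\frac{D(\x)}k\to\max_{t>0}\frac{4(\phi(0)-\phi(t))^2}{G(t)-2t\phi(t)}\approx0.648 .
\]
With the weight $\omega=10$ considered in \cite{KXAH}, the ratio $\Prob(\F_\omega)/\Prob(\F)$ eventually lies between $0.80^m$ and $0.91^m$.

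\section{Conclusion}

We determined what $\ell_1$ minimization returns when it fails below the weak threshold. A failure loses a bounded number of entries on average. The behavior of the amplitudes at the origin determines that average, the size of the error and the quality of the support estimate. A second, weighted linear program removes all but an exponentially small fraction of the failures at linear sparsity, and at sublinear sparsity we computed the exponent of this fraction. Its exact value at linear sparsity remains open. Our proofs use the Gaussian law of the matrix in an essential way, and we make no claim about other ensembles.

\appendix

\section{Proof of Lemma \ref{lem:density}}\label{app:density}

Almost surely, any $m$ columns of $\A$ are independent. Fix $T$ of size $m$ and $\bs\in\{\pm1\}^T$, and let ${\bf M}=\A_T^{-1}\A_{\ol T}$. The feasible point supported in $T$ is $\x_T+{\bf M}\x_{\ol T}$. It equals $\x$ if $K\subseteq T$. Otherwise it has a density on $\mathbb R^T$, and so has no zero entry in $T$. The vector of the row space with $\bv_T=\bs$ has $\bv_{\ol T}={\bf M}^{\top}\bs$, and almost surely none of these entries is $\pm1$.

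The minimizers of (\ref{eq:bp}) form a polytope whose vertices are feasible points of this kind. If some vertex differs from $\x$, its certificate satisfies $\|\bv_{\ol T}\|_\infty<1$. Every minimizer is then supported in $T$, so the minimizer is unique. If no vertex differs from $\x$, then $\x$ is the only minimizer. This proves the first assertions. It also shows that the law to be computed is that of $\w_T={\bf M}\x_{\ol T}$ and $\bv_{\ol T}={\bf M}^{\top}\bs$, restricted to the set in the lemma.

Put $b=\|\x_{\ol T}\|_2$. The law of ${\bf M}$ is invariant under orthogonal maps on either side. In suitable orthonormal bases, ${\bf c}=\w_T/b$ and ${\bf r}=\bv_{\ol T}/\sqrt m$ are therefore distributed as the first column and first row of $[\g_1\cdots\g_m]^{-1}[\g_1'\cdots\g_d']$, where all columns are independent standard Gaussian vectors. Let ${\bf e}$ be a unit normal to $\g_2,\dots,\g_m$, and let $P$ be the projection onto ${\bf e}^\perp$. Then
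\[
r_i=\frac{\langle{\bf e},\g_i'\rangle}{\langle{\bf e},\g_1\rangle},\qquad c_1=r_1,\qquad\sum_{i\ge2}c_i\g_i=P\g_1'-r_1P\g_1 .
\]
So ${\bf c}$ is a function of $r_1$ and of variables independent of ${\bf r}$. Hence ${\bf c}$ and ${\bf r}$ are conditionally independent given their common entry.

The vector ${\bf r}$ has the Cauchy density $\kappa_d(1+\|{\bf r}\|_2^2)^{-(d+1)/2}$. The vector $({\bf c},-1)$ spans the kernel of an $m\times(m+1)$ Gaussian matrix, so ${\bf c}$ has the Cauchy density in dimension $m$. The common entry has density $1/(\pi(1+r_1^2))$. The joint law is thus
\[
\pi\kappa_m\kappa_d\,\frac{1+r_1^2}{(1+\|{\bf c}\|_2^2)^{(m+1)/2}\,(1+\|{\bf r}\|_2^2)^{(d+1)/2}}\;\delta_0(c_1-r_1)\,d{\bf c}\,d{\bf r}.
\]
To obtain (\ref{eq:density}), substitute $d{\bf c}\,d{\bf r}=b^{-m}m^{-d/2}d\w_Td\bv_{\ol T}$ and
\[
1+\|{\bf c}\|_2^2=\frac{\|\w\|_2^2}{b^2},\quad 1+\|{\bf r}\|_2^2=\frac{\|\bv\|_2^2}m,\quad r_1=\frac{\langle\bv_{\ol T},\x_{\ol T}\rangle}{b\sqrt m},\quad c_1-r_1=\frac{\langle\bv,\w\rangle}{b\sqrt m}.
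\]

\section{Proof of Lemma \ref{lem:gordon}}\label{app:gordon}

Let $g_0\in\mathbb R$, $\g\in\mathbb R^n$ and $\g'\in\mathbb R^m$ be standard Gaussian, independent of each other and of $\A$. Gordon's inequality \cite{Gordon} states that, for a compact set $\mathcal S$ of unit vectors, $g_0+\min_{\y\in\mathcal S}\|\A\y\|_2$ stochastically dominates $\|\g'\|_2-W$, where $W=\max_{\y\in\mathcal S}\langle\g,\y\rangle$. Hence for $t>0$,
\begin{equation}\label{eq:lift}
\Prob(\ker\A\cap\mathcal S\ne\emptyset)\le e^{-t^2/2}\;\E e^{-t\|\g'\|_2}\;\E e^{tW}.
\end{equation}
Take $b=\sqrt{\rho m}$, $a=\sqrt{m/\rho}$, $t=b-a=\theta b$, and let $\mathcal S$ consist of the unit vectors $\y$ with $F(b\y)\le0$. Then
\[
tW\le\tfrac12tb+\theta\sup_\z\big[\langle\g,\z\rangle-\tfrac12\|\z\|_2^2-\alpha F(\z)\big].
\]
Using $y^2/2\ge ay-a^2/2$ in the chi density, and then the duplication formula and Stirling's bound,
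\[
\E e^{-t\|\g'\|_2}\le\frac{e^{a^2/2}\,\Gamma(m)}{b^m\,2^{m/2-1}\,\Gamma(m/2)}\le2\rho^{-m/2}e^{(a^2-m)/2}.
\]
Insert both bounds in (\ref{eq:lift}). The exponents cancel, since $-t^2+tb+a^2-m=ab-m=0$.

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

Let $\alpha$ be as in (\ref{eq:ab}), and put
\[
\Xi=\Big(\frac{e\alpha^2}m\Big)^{m/2}\Big(G(\alpha)+\frac{2\phi(\alpha)}\alpha\Big)^n,\qquad\eta=(k/n)^{1/4}\to0 .
\]
Let $\Delta_L(\z)$ be the smaller of the directional derivatives of $\|\cdot\|_{L,\omega}$ at $\x$ in the directions $\z$ and $-\z$. It is even, positively homogeneous and 1-Lipschitz for $\|\cdot\|_{L,\omega}$. Condition (iii) of Definition \ref{def:eff} says that $\Delta_L(\z)+\omega\nu<0$. Condition (ii) says that $\langle\bv^0,\z\rangle+\nu=0$ for some subgradient $\bv^0$ of $\|\cdot\|_1$ at $\x+\z$. It implies $\nu\le\min(\|\x\|_1,\|\z_K\|_1)$, so $k_\omega\le k$. Fix a small $\epsilon>0$.

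\medskip\noindent\emph{Step 1: one null vector.} Let $|U|\le2k$, and let $k'$ be of the same order as $k$. We claim that
\begin{equation}\label{eq:one}
\Prob\big(\exists\,\y\in\ker\A\setminus\{0\}:\ \|\y_{\ol U}\|_1\le\sqrt{k'}\,\|\y_U\|_2\big)\le(k')^{m/2}\,\Xi\,e^{o(n)}.
\end{equation}
Apply Lemma \ref{lem:gordon} with $\rho=m/(\alpha^2k')$ and $F(\y)=\|\y_{\ol U}\|_1-\sqrt{k'}\|\y_U\|_2$. By (\ref{eq:tilt}) with $\beta=\alpha\sqrt\rho$, and since $\beta Q(\beta)\le\phi(\beta)$, each coordinate outside $U$ contributes a factor between 1 and $G(\alpha)+2\phi(\alpha)/\alpha$. The block $U$ contributes
\[
\E e^{\theta(\|\g_U\|_2+\alpha\sqrt{k'})^2/2}\le e^{\alpha^2k'/2}\rho^k\,\E e^{\sqrt m\|\g_U\|_2}\le e^{\alpha^2k'/2}\rho^ke^{\sqrt{2km}+m/2}=e^{m/2+o(n)},
\]
by rescaling $\g_U$ and by Gaussian concentration. This proves (\ref{eq:one}). Taking $U=K$ and $k'=k$ gives $\Prob(\F)\le k^{m/2}\Xi e^{o(n)}$.

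\medskip\noindent\emph{Step 2: the lower bound.} Let $(L,\z,\nu)$ be admissible with $\nu\ge\epsilon\sqrt k\|\z\|_2$. We claim that
\begin{equation}\label{eq:lower}
\Prob(\F_\omega)\ge(\nu/\|\z\|_2)^m\,\Xi\,e^{-o(n)}.
\end{equation}
Rescale $\x,\z,\nu$ together so that $\|\z\|_2^2=k$. Then $\epsilon k\le\nu\le k$. Also $\max_Kx_i\ge\epsilon$, and hence $\min_Kx_i\ge e^{-o(n)}$. Let $U=K\cup L$, and let $T_0\supseteq L$ be the support of $\x+\z$. In Lemma \ref{lem:density}, consider all $T$ with $T\cap U=T_0$, and all $(\w,\bv)$ with $\bv_{T_0}=\bv^0_{T_0}$ and
\[
\begin{array}{llll}
v_i(w_i-z_i)\in[\eta,2\eta]&\text{on }L,\qquad&v_i(w_i-z_i)\in[0,\eta^2]&\text{on }T_0\setminus L,\\[2pt]
|v_i-v_i^0|\le\eta^2&\text{on }U\setminus T_0,\qquad&|w_i|\le\eta/2&\text{on }T\setminus U.
\end{array}
\]
On this event the $k$-support of $\hat\x$ is $L$. The equation $\langle\bv,\w\rangle=0$ reads $\|\w_{\ol U}\|_1=\nu'$, where
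\[
\nu'=-\langle\bv_U,\w_U\rangle=\nu-\|(\w-\z)_L\|_1+O(\eta^2k).
\]
For large $n$ it follows that
\[
\Delta_L(\w)=\Delta_L(\w_U)+\omega\nu'\le\Delta_L(\z)+\omega\nu-(\omega-1)\eta k+O(\eta^2k)<0 .
\]
Since $\w\in\ker\A$, the second step fails.

It remains to integrate (\ref{eq:density}) over this event. Put $l=m-|T_0|$, and note that $k\log(n/k)=o(n)$.
\begin{itemize}
\item The variables indexed by $U$ range over a volume at least $\eta^{4k}=e^{-o(n)}$.
\item There are $\binom nm2^me^{o(n)}$ choices of $T\setminus U$ and its signs.
\item The magnitudes on $T\setminus U$ range over part of a simplex of measure $(\nu')^{l-1}/(l-1)!=(e\nu/m)^me^{o(n)}$. A uniform point of the simplex has coordinates $\nu'E_i/\sum_jE_j$, with $E_i$ i.i.d.\ standard exponential. With probability $e^{-o(n)}$, all $E_i\le1/\eta$ and $\sum_jE_j\ge l/2$. The coordinates are then $O(\eta^3)$, so the constraint $|w_i|\le\eta/2$ holds.
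\item We have $\|\w\|_2^2\sim k$. By (i), the numerator in (\ref{eq:density}) is at least $\min_Kx_i^2\ge e^{-o(n)}$.
\item By (\ref{eq:mix}), the integral of $\kappa_d\|\bv\|_2^{-d-1}$ over the coordinates outside $T\cup U$ is at least $e^{-m\alpha^2/2-o(n)}G(\alpha)^d$.
\end{itemize}
With $\kappa_m=(m/2\pi e)^{m/2}e^{o(n)}$, the probability of the event is at least
\[
\Big(\frac{\nu^2}k\Big)^{m/2}\Big(\frac{e\alpha^2}m\Big)^{m/2}\binom nm\Big(\frac{2\phi(\alpha)}\alpha\Big)^mG(\alpha)^d\,e^{-o(n)}.
\]
By (\ref{eq:ab}), the binomial term here is the largest one in the expansion of $(G(\alpha)+2\phi(\alpha)/\alpha)^n$. This proves (\ref{eq:lower}).

The probability $\Prob(\F)$ does not depend on the amplitudes, and $k_\omega=k$ for constant amplitudes by Lemma \ref{lem:flat}. Since $\F_\omega\subseteq\F$, Steps 1 and 2 give
\begin{equation}\label{eq:PF}
\Prob(\F)=k^{m/2}\,\Xi\,e^{o(n)}=\eta^{2m}e^{O(n)}.
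\end{equation}
As $\epsilon$ is arbitrary, (\ref{eq:lower}) and (\ref{eq:PF}) prove the lower bound in the theorem.

\medskip\noindent\emph{Step 3: two null vectors.} Let $\mathcal B$ be the event that, for some $U$ with $|U|\le2k$, there are $\y,\y'\in\ker\A$ with
\[
\|\y_U\|_2=\|\y'_U\|_2=1,\qquad\|\y_{\ol U}\|_1,\ \|\y'_{\ol U}\|_1\le\sqrt k,\qquad\min_\pm\|\y_U\pm\y'_U\|_2\ge\epsilon .
\]
Add to $U$ the $\lceil\eta n\rceil$ largest remaining entries of each vector, to get a set $V$ with $|V|\le5\eta n$. Outside $V$ both vectors have $\ell_2$ norm at most $\eta^{3/2}$. A unit vector ${\bf e}=a\y_V+b\y'_V$ has $|a|+|b|\le2/\epsilon$, so $\|\A{\bf e}\|_2\le2\eta^{3/2}\|\A\|/\epsilon$.

Except with probability $\exp(-cn\eta^{-2/5})$, we have $\|\A\|\le\eta^{-1/5}\sqrt n$. The orthonormal pairs supported on at most $5\eta n$ coordinates have an $\eta^2$-net of $e^{o(n)}$ such pairs. On $\mathcal B$, when the norm bound holds, both vectors of some pair in the net satisfy $\|\A{\bf e}\|_2\le\eta^{5/4}\sqrt m$. For a fixed pair the two images are independent, so this has probability at most $(\sqrt e\,\eta^{5/4})^{2m}$. Hence $\Prob(\mathcal B)\le\eta^{5m/2}e^{O(n)}$. By (\ref{eq:PF}), $(\Prob(\mathcal B)/\Prob(\F))^{1/m}\to0$.

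\medskip\noindent\emph{Step 4: the upper bound.} Suppose that $\F_\omega$ occurs and $\mathcal B$ does not. Put $U=K\cup L$, $\z=\w_U$ and $\nu=\|\w_{\ol U}\|_1$. Conditions (i) and (ii) hold, by Lemma \ref{lem:density} and the optimality of $\hat\x$.

The failure of the second step gives a nonzero $\w'\in\ker\A$ with $\Delta_L(\w'_U)+\omega\|\w'_{\ol U}\|_1\le0$. In particular $\|\w'_{\ol U}\|_1\le\sqrt k\|\w'_U\|_2$. Since $\mathcal B$ does not occur, we can multiply $\w'$ by a nonzero scalar so that $\|\w'_U-\z\|_1\le\zeta$, where $\zeta=\epsilon\sqrt{2k}\|\z\|_2$. From $\|\x+\w'\|_1\ge\|\x+\w\|_1$ we get $\|\w'_{\ol U}\|_1\ge\nu-\zeta$. Therefore
\[
\Delta_L(\z)+\omega\nu\le2\omega\zeta .
\]
Let $\zeta'=3\omega\zeta/(\omega-1)$. Change $\z$ so that each entry of $\x+\z$ in $L$ moves away from zero by $\zeta'/k$, and replace $\nu$ by $\nu-\zeta'$. This preserves (i) and the equation $\langle\bv^0,\z\rangle+\nu=0$, and it lowers $\Delta_L(\z)+\omega\nu$ by at least $3\omega\zeta$. So either $\nu\le\zeta'$ or the new triple is admissible. In both cases,
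\[
\|\w_{\ol U}\|_1\le\big(\sqrt{k_\omega}+C\epsilon\sqrt k\big)\|\w_U\|_2 .
\]
There are at most $\binom nk=e^{o(n)}$ possible sets $U$. By (\ref{eq:one}),
\[
\Prob(\F_\omega)\le\Prob(\mathcal B)+\big(\sqrt{k_\omega}+C\epsilon\sqrt k\big)^m\,\Xi\,e^{o(n)}.
\]
Divide by (\ref{eq:PF}), raise to the power $2/m$, and let $n\to\infty$ and then $\epsilon\to0$. This completes the proof.

\end{document}
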